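\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hm}{\mathcal{H}^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\Dive}{Div}
\DeclareMathOperator{\trace}{trace}
\renewcommand{\Re}{\operatorname{Re}}

\title{On the Boundary Stabilization of Bodies of Finite Surface Area}
\author{Claude}
\date{Autonomous unpublished manuscript}

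\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} We study the wave equation and the equations of homogeneous isotropic elasticity, without memory, with velocity feedback and a restoring force acting on the whole boundary of a bounded open set in $\R^n$. For the main result the only geometric assumption is that the boundary has finite $(n-1)$-dimensional Hausdorff measure. For initial states in the domain of the generator the energy is $O(t^{-4})$ if $n=2$ and $O(t^{-2/(n-2)})$ if $n\ge3$. In large time the system is exactly controllable by controls of an explicit negative Sobolev order in time. In every dimension these exponents are optimal for this class of sets. We also show that exponential stability can fail even if Korn's and Poincar\'e's inequalities hold and the unit normal extends to a bounded field with bounded divergence.
\end{abstract}

{\footnotesize\noindent\textbf{Keywords and phrases:} boundary control, rough domains, polynomial stability, impedance problem, elasticity

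\noindent\textbf{Mathematics subject classification 2020:} 93D15, 93B05, 35J05, 35L05, 74B05}

\tableofcontents

\section{Introduction}

A linear control system with state $X$, control $u$ and observation $y$ is called conservative if
\[
\frac{\mathrm d}{\mathrm dt}\|X\|^2=\|u\|^2-\|y\|^2 .
\]
A basic example is a vibrating body $\Omega\subseteq\R^n$ with outer unit normal $N$, whose displacement $w$ satisfies
\begin{equation}\label{eq:system}
\begin{aligned}
\ddot w&=DMGw&&\text{in }\Omega,\\
(MGw)N+\kappa w+\dot w&=\sqrt2\,u&&\text{on }\partial\Omega,\\
(MGw)N+\kappa w-\dot w&=\sqrt2\,y&&\text{on }\partial\Omega .
\end{aligned}
\end{equation}
Here $G$ is the gradient or the symmetrized gradient, $D$ is the corresponding divergence, $M$ describes the material and $\kappa\ge0$. For $u=0$ the boundary absorbs energy.

Picard, Trostorff and Waurick \cite{PTW} showed that systems of this kind, with $\kappa=0$ and even with memory, are well-posed without any smoothness of $\partial\Omega$. They assume Korn's inequality, a Poincar\'e-type estimate, and that $N$ extends to a bounded field with bounded divergence which satisfies a positivity condition. This raises the question whether such a rough boundary still controls the body, and how fast it absorbs the energy.

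For the wave equation on smooth domains the decay is exponential \cite{BLR}, and the solution operator of the time-harmonic impedance problem is bounded uniformly in the frequency $k$ \cite{BSW}. The uniform bound also holds on Lipschitz domains that are star-shaped with respect to a ball, see \cite{Me,CF} and the discussion in \cite{BSW}. For general Lipschitz domains in two and three dimensions the best published bound known to us is $O(k)$, due to Spence \cite{Sp}. Semi-uniform stability is studied in \cite{JS}, and for elasticity under geometric conditions we refer to \cite{BHL,CFN}. We know of no published rate for domains without regularity. For the related problem of scattering by a rough sound-soft obstacle the resolvent can grow arbitrarily fast \cite{CWS}.

We answer the question for homogeneous isotropic media without memory, assuming only that $\Omega$ is bounded and that $\partial\Omega$ has finite area. None of the three assumptions of \cite{PTW} is needed. The answer is governed by the exponent
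\begin{equation}\label{eq:theta}
\theta\coloneqq\tfrac12\quad(n=2),\qquad\qquad\theta\coloneqq n-2\quad(n\ge3).
\end{equation}
The solution operator of the impedance problem is $O(k^\theta)$. If $\kappa>0$, the energy of every state in the domain of the generator is $O(t^{-2/\theta})$, and \eqref{eq:system} is exactly controllable in large time by controls of Sobolev order $-\theta/2$ in time. The constants depend on $\Omega$ only through bounds for its diameter and its surface area. None of these three exponents can be improved, in any dimension. In particular, Spence's bound extends to all bodies of finite area in $\R^3$, where it is optimal, and improves to $O(k^{1/2})$ in $\R^2$.

The upper bounds rest on the following observation. The extension by zero of a time-harmonic solution is both an outgoing and an incoming wave, generated by sources on $\partial\Omega$. Estimating one of these two representations, as is done with layer potentials in \cite{Sp}, would cost a factor $k^{n-1}$ in our generality. We pair the two with each other instead. This produces the square of the free resolvent, whose kernel is much smaller. For the lower bounds we place many tiny absorbing holes near the nodal set of a standing wave. They reflect the wave but hardly damp it. This mechanism is familiar from harmonics on strings \cite{BRT} and from the Borrmann effect in crystals. The replacement of a potential by Robin holes is an idea from homogenization, cf.\ \cite{Ka}.

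Section \ref{sec:prelim} introduces the energy space, following the theory of Robin problems on arbitrary domains \cite{Ma,Da,AW,AtE}. In Section \ref{sec:estimate} we estimate time-harmonic solutions by their boundary data. Decay and controllability are derived in Section \ref{sec:control}, and their optimality in Section \ref{sec:sharp}. There we also show that the assumptions of \cite{PTW} allow no exponent below $\frac12$, so that in the plane they do not improve the exponent at all. Finally, Section \ref{sec:better} gives better exponents under additional geometric assumptions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and inner products are linear in the second argument. We treat two cases at once. In the \emph{acoustic case} functions are scalar, $m\coloneqq1$, $G=\grad$, $D=\dive$ and $M=1$. In the \emph{elastic case} they have $m\coloneqq n$ components, $G=\Grad$ is the symmetrized gradient, $D=\Dive$, and
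\[
M\Psi=2\mu\Psi+\lambda\trace(\Psi)I,\qquad\mu>0,\quad2\mu+n\lambda>0 ,
\]
with constants $\lambda,\mu$. We write $G=\sum_lG_l\partial_l$ and $G(\xi)\coloneqq\sum_l\xi_lG_l$. The operator $L\coloneqq-DMG$ on $\R^n$ has the symbol
\[
L(\xi)=|\xi|^2\sum_jc_j^2\,\Pi_j(\xi).
\]
In the acoustic case $c_1=1$ and $\Pi_1=1$. In the elastic case $c_1^2=\lambda+2\mu$, $c_2^2=\mu$, $\Pi_1(\xi)$ is the orthogonal projection onto $\C\xi$ and $\Pi_2=1-\Pi_1$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$ and $M$. Norms and inner products of functions without a subscript are those of $L_2(\Omega)$ or $L_2(\R^n)$. A tilde denotes extension by zero.

\begin{defn}
A \emph{body} is a non-empty bounded open set $\Omega\subseteq\R^n$ whose boundary $\Gamma$ satisfies $S\coloneqq\Hm(\Gamma)<\infty$. We put $R\coloneqq\operatorname{diam}\Omega$, $\sigma\coloneqq\Hm|_\Gamma$ and $U\coloneqq L_2(\sigma)^m$. Let
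\[
\mathcal D\coloneqq\{w\in C(\overline\Omega)^m\cap C^1(\Omega)^m\,|\,Gw\in L_2(\Omega)\},
\]
and let $V$ be the closure of $\{(w|_\Omega,w|_\Gamma)\,|\,w\in\mathcal D\}$ in $\{w\in L_2(\Omega)^m\,|\,Gw\in L_2(\Omega)\}\oplus U$, where the first summand carries the graph norm. The two components of $w\in V$ are denoted by $w$ and $\gamma w$. We set
\[
a(\psi,w)\coloneqq\ip{G\psi}{MGw},\qquad\|w\|_k^2\coloneqq a(w,w)+k^2\|w\|^2 .
\]
\end{defn}

\begin{rem}
For a Lipschitz domain $V=H^1(\Omega)^m$ and $\gamma$ is the usual trace. In general the first component of an element of $V$ need not determine the second, cf.\ \cite{AW,AtE}. We shall never need that it does.
\end{rem}

The next lemma replaces Korn's and Poincar\'e's inequalities. Its proof uses the slicing method known from functions of bounded deformation, cf.\ \cite{ACD}. In the acoustic case \eqref{eq:friedrichs} is a form of Maz'ya's inequality \cite{Ma}.

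\begin{lem}\label{lem:V}
Let $\Omega$ be a body. There is a Borel function $\nu\colon\Gamma\to\R^n$ with $|\nu|\le1$ such that for all $w\in V$ and $\Lambda>0$
\begin{align}
G\widetilde w&=\widetilde{Gw}-G(\nu)\gamma w\,\sigma\quad\text{as distributions on }\R^n,\label{eq:jump}\\
\int_{|\xi|\ge\Lambda}|\widehat{\widetilde w}(\xi)|^2\dd\xi&\le C\big(\Lambda^{-2}\|Gw\|^2+\Lambda^{-1}\|\gamma w\|_U^2\big),\label{eq:high}\\
\|w\|^2&\le C\big(R^2\|Gw\|^2+R\|\gamma w\|_U^2\big).\label{eq:friedrichs}
\end{align}
In particular, the map $V\to L_2(\Omega)^m$ is compact.
\end{lem}

\begin{proof}
It suffices to consider $w\in\mathcal D$. Fix $\phi\in C_c^\infty(B(0,2))$ with $0\le\phi\le1$ and $\phi=1$ on $B(0,1)$. For $l\in\mathbb N$ cover $\Gamma$ by finitely many open balls $B(x_i,r_i)$ with $x_i\in\Gamma$, $r_i\le1/l$ and $\sum r_i^{n-1}\le C(S+1)$. The functions $\eta_l\coloneqq1_\Omega\prod_i(1-\phi((\cdot-x_i)/r_i))$ belong to $C_c^\infty(\Omega)$, converge pointwise to $1_\Omega$ and have gradients bounded in $L_1$. Hence $\Omega$ has finite perimeter, and $\nabla\eta_l\to\nabla1_\Omega$ weakly as measures on $\overline\Omega$. By De Giorgi's structure theorem \cite[Theorem 3.59]{AFP}, $\nabla1_\Omega=-\nu\sigma$, where $\nu$ is the outer normal on the reduced boundary and zero elsewhere. Letting $l\to\infty$ in $G(\eta_lw)=\eta_lGw+G(\nabla\eta_l)w$ gives \eqref{eq:jump}.

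For a unit vector $e$ let $w_e\coloneqq\widetilde w$ in the acoustic case and $w_e\coloneqq e\cdot\widetilde w$ in the elastic case. Then $|\partial_ew_e|\le|Gw|$ in $\Omega$. Let $t>0$ and $I_x\coloneqq[x,x+te]$. Integrating along $I_x$, or from its endpoints to the nearest points of $I_x\cap\Gamma$, we get
\[
|w_e(x+te)-w_e(x)|\le\int_{I_x}|\widetilde{Gw}|+2\max_{I_x\cap\Gamma}|w|,
\]
where the maximum over the empty set is $0$. For compact $\Sigma\subseteq\Gamma$, a covering by small balls shows that $\{x\,|\,I_x\cap\Sigma\ne\emptyset\}$ has volume at most $Ct\sigma(\Sigma)$. We apply this to $\Sigma=\Gamma\cap\{|w|^2\ge s\}$ and integrate over $s>0$. This yields
\begin{equation}\label{eq:shift}
\|w_e(\cdot+te)-w_e\|^2\le C\big(t^2\|Gw\|^2+t\|\gamma w\|_U^2\big).
\end{equation}
The choice $t=2R$ gives \eqref{eq:friedrichs}. Next, the matrix
\[
\int_{|h|\le1}|\mathrm e^{\ii h\cdot\xi}-1|^2\,\frac{hh^{\top}}{|h|^2}\dd h
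\]
is continuous in $\xi$, positive definite for $\xi\ne0$, and tends to a positive multiple of the identity as $|\xi|\to\infty$. So it is bounded below on $|\xi|\ge1$, and so is its trace. Taking $te=h/\Lambda$ in \eqref{eq:shift}, using Plancherel's theorem and integrating over $|h|\le1$, we obtain \eqref{eq:high}. Compactness follows from \eqref{eq:high} since $\Omega$ is bounded.
\end{proof}

We shall use the following result on semigroups.

\begin{thm}[\cite{BT,BD}]\label{thm:BT}
Let $A$ generate a contraction semigroup on a Hilbert space and have no spectrum on $\ii\R$. Let $\beta>0$.

\emph{(a)} If $\|(\ii k-A)^{-1}\|=O(|k|^\beta)$ as $|k|\to\infty$, then $\|\mathrm e^{tA}A^{-1}\|=O(t^{-1/\beta})$ as $t\to\infty$.

\emph{(b)} If $\|(\ii k-A)^{-1}\|=O(\log^\beta|k|)$, then $\|\mathrm e^{tA}A^{-1}\|=O(\exp(-\eta t^{1/(\beta+1)}))$ for some $\eta>0$.
\end{thm}

\section{An Estimate in Terms of Boundary Data}\label{sec:estimate}

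In this section we bound a time-harmonic solution by its displacement and its traction on the boundary. No boundary condition is involved yet. For a body $\Omega$ and $k>0$ put
\[
\ell\coloneqq R+\frac1k,\qquad\tau(k)\coloneqq\frac1k+\begin{cases}S\,(1+kR)^{1/2}&\text{if }n=2,\\ S\,k^{n-2}&\text{if }n\ge3.\end{cases}
\]
We begin with two facts on the operators $\mathcal R_\pm\coloneqq(L-1\mp\ii\eps)^{-1}$ in $L_2(\R^n)^m$, where $0<\eps\le1$. The first is classical, cf.\ \cite{AH}.

\begin{lem}\label{lem:free}
\emph{(a)} If $f\in L_2(\R^n)^m$ is supported in a set of diameter $R$, then $\|\mathcal R_\pm f\|^2\le CR\eps^{-1}\|f\|^2$.

\emph{(b)} Let $\phi\in C_c^\infty(\R^n)$. The inverse Fourier transform of $\phi(\xi)(L(\xi)-1-\ii\eps)^{-2}$ is bounded by $C_\phi\,\eps^{-1/2}$ if $n=2$, and by $C_\phi$ if $n\ge3$.
\end{lem}

\begin{proof}
(a) The sphere $|\xi|=r$ is covered by the sets $\{\pm\xi_l\ge r/\sqrt n\}$. Each is a graph over a coordinate hyperplane with area element at most $\sqrt n$. The Cauchy--Schwarz inequality in $x_l$ and Plancherel's theorem in the other variables give $\int_{|\xi|=r}|\widehat f|^2\le CR\|f\|^2$. It remains to use $\int_0^\infty((c_j^2r^2-1)^2+\eps^2)^{-1}\dd r\le C/\eps$.

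(b) If $\phi$ is supported where $L(\xi)\le\frac12$, the symbol is bounded in $L_1$. So we may assume that $\phi$ vanishes near $0$. Then each $\phi\Pi_j$ is smooth. The function in question is therefore a sum of convolutions of fixed Schwartz functions with the kernels of $(-\Delta+\zeta^2)^{-2}$, where $\zeta^2=-(1+\ii\eps)/c_j^2$ and $\Re\zeta>0$. Note that $c\le|\zeta|\le C$ and $\Re\zeta\ge c\eps$. This kernel is a constant multiple of
\[
(|x|/\zeta)^{2-n/2}K_{n/2-2}(\zeta|x|),
\]
where $K_{n/2-2}$ is the modified Bessel function. It is bounded by $C|x|^{1-n}$ for $|x|\le1$ and by $C|x|^{(3-n)/2}\mathrm e^{-c\eps|x|}$ for $|x|\ge1$. The first bound is integrable. The second is at most $C\eps^{-1/2}$ if $n=2$ and at most $C$ if $n\ge3$.
\end{proof}

\begin{thm}\label{thm:cauchy}
Let $\Omega$ be a body and $k>0$. Let $w\in V$, $h\in U$ and square integrable $f,g$, with the same kind of values as $w$ and $Gw$, satisfy
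\begin{equation}\label{eq:weak}
a(\psi,w)-k^2\ip\psi w=\ip\psi f+\ip{G\psi}g+\ip{\gamma\psi}h_U\qquad(\psi\in V).
\end{equation}
Then
\begin{equation}\label{eq:cauchy}
\|w\|_k^2\le C\ell^2\big(\|f\|^2+k^2\|g\|^2\big)+C\tau(k)\big(\|h\|_U^2+k^2\|\gamma w\|_U^2\big).
\end{equation}
\end{thm}

\begin{proof}
Replacing $\Omega,w,f,g,h$ by $k\Omega$, $w(\cdot/k)$, $k^{-2}f(\cdot/k)$, $k^{-1}g(\cdot/k)$, $k^{-1}h(\cdot/k)$ and $k$ by $1$ multiplies both sides of \eqref{eq:cauchy} by $k^{n-2}$. So let $k=1$, and put
\[
\varphi\coloneqq\|f\|+\|g\|,\qquad\delta\coloneqq\|h\|_U+\|\gamma w\|_U .
\]
The choice $\psi=w$ gives
\begin{equation}\label{eq:energy}
\|Gw\|\le C(\|w\|+\varphi+\delta),
\end{equation}
so it suffices to estimate $\|w\|$. By \eqref{eq:weak} for $\psi\in C_c^\infty(\R^n)^m$ and by \eqref{eq:jump},
\begin{equation}\label{eq:whole}
(L-1)\widetilde w=F+q,\qquad F\coloneqq\widetilde f-D\widetilde g,\qquad q\coloneqq h\sigma+D\big(MG(\nu)\gamma w\,\sigma\big).
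\end{equation}
Thus $q=q_0\sigma+\sum_{l=1}^n\partial_l(q_l\sigma)$ with $\|q_l\|_U\le C\delta$. The measures $q_l\sigma$ have total variation at most $CS^{1/2}\delta$.

By \eqref{eq:high} and \eqref{eq:energy} we can fix $\Lambda$, depending only on $n$ and $M$, such that $c_j^2\Lambda^2\ge2$ for all $j$ and such that the following holds. If $\chi\in C_c^\infty(\R^n)$, $0\le\chi\le1$, $\chi=1$ on $B(0,\Lambda)$, and $P$ is the Fourier multiplier with symbol $\chi$, then
\[
\|\widetilde w-P\widetilde w\|\le\tfrac1{20}\|w\|+C(\varphi+\delta).
\]
We fix such a $\chi$ and define the outgoing and the incoming wave $v_\pm\coloneqq\mathcal R_\pm Pq$. By \eqref{eq:whole},
\[
v_\pm=P\widetilde w\pm\ii\eps P\mathcal R_\pm\widetilde w-\mathcal R_\pm PF .
\]
The operators $P$ and $P\partial_l$ are bounded and commute with $\mathcal R_\pm$. Hence Lemma \ref{lem:free}(a) gives
\[
\|v_\pm-P\widetilde w\|\le C(R\eps)^{1/2}\|w\|+C(R/\eps)^{1/2}\varphi .
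\]
We choose $\eps=c/\ell$ with $c$ so small that
\begin{equation}\label{eq:close}
\|v_\pm-\widetilde w\|\le\tfrac1{10}\|w\|+C_0(\ell\varphi+\delta),
\end{equation}
where $C_0$ depends only on $n$ and $M$. If $\|w\|\le10C_0(\ell\varphi+\delta)$, we are done. Otherwise $\|v_\pm-\widetilde w\|\le\frac15\|w\|$. Since $\mathcal R_-^*=\mathcal R_+$, it follows that
\[
\tfrac12\|w\|^2\le|\ip{v_-}{v_+}|=\Big|\int\overline{\widehat q(\xi)}\cdot\chi(\xi)^2(L(\xi)-1-\ii\eps)^{-2}\,\widehat q(\xi)\dd\xi\Big| .
\]
The last integral is a finite sum of terms $\iint\overline{q_l(x)}\cdot\Phi(x-x')q_{l'}(x')\dd\sigma(x)\dd\sigma(x')$. Here $\Phi$ is, up to a constant factor, the function from Lemma \ref{lem:free}(b) for $\phi=\xi^\alpha\chi^2$ with $|\alpha|\le2$. Therefore $\|w\|^2\le CS\ell^{1/2}\delta^2$ if $n=2$, and $\|w\|^2\le CS\delta^2$ if $n\ge3$.
\end{proof}

\begin{cor}\label{cor:imp}
Let $\Omega$ be a body, $k>0$ and $0\le\kappa\le k$. For all $f\in L_2(\Omega)^m$ and $u\in U$ the impedance problem
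\begin{equation}\label{eq:imp}
a(\psi,w)-k^2\ip\psi w+(\kappa+\ii k)\ip{\gamma\psi}{\gamma w}_U=\ip\psi f+\ip{\gamma\psi}u_U\qquad(\psi\in V)
\end{equation}
has a unique solution $w\in V$, and
\[
\|w\|_k\le C(R+\tau(k))\|f\|+C(R+\tau(k))^{1/2}\|u\|_U .
\]
\end{cor}

\begin{proof}
The imaginary part of \eqref{eq:imp} for $\psi=w$ yields
\begin{equation}\label{eq:imag}
k^2\|\gamma w\|_U^2\le2\|w\|_k\|f\|+\|u\|_U^2 .
\end{equation}
Theorem \ref{thm:cauchy} with $g=0$ and $h=u-(\kappa+\ii k)\gamma w$ now gives the estimate. Together with \eqref{eq:imag} it implies uniqueness. By Lemma \ref{lem:V} the form in \eqref{eq:imp} is a compact perturbation of a coercive form on $V$, so existence follows from Fredholm's alternative.
\end{proof}

\begin{defn}
We denote by $\rho_\Omega(k)$ the supremum of $\|w\|_k$ over the solutions of \eqref{eq:imp} with $u=0$ and $\|f\|=1$.
\end{defn}

For $n=3$, for instance, we have shown that $\rho_\Omega(k)\le C(R+k^{-1}+Sk)$.

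\section{Boundary Control Systems on Arbitrary Bodies}\label{sec:control}

We now turn to the system \eqref{eq:system} with $\kappa>0$. The restoring force is needed only at low frequencies. In this section constants may also depend on $\kappa$ and on upper bounds for $R$ and $S$. By \eqref{eq:friedrichs},
\[
\ip\psi w_V\coloneqq a(\psi,w)+\kappa\ip{\gamma\psi}{\gamma w}_U
\]
is an equivalent inner product on $V$. The state space is $H\coloneqq V\oplus L_2(\Omega)^m$, and $\|X\|_H^2$ is the energy of the state $X$.

\begin{defn}
For $(w,v),(p,z)\in H$ we write $A(w,v)=(p,z)$ if $v$ is the first component of $p$ and
\begin{equation}\label{eq:A}
\ip\psi z+\ip\psi w_V+\ip{\gamma\psi}{\gamma p}_U=0\qquad(\psi\in V).
\end{equation}
In this case we put $Y(w,v)\coloneqq\gamma p$. Moreover, $J(w,v)\coloneqq(w,-v)$.
\end{defn}

Thus $\dot X=AX$ is the weak form of \eqref{eq:system} for $u=0$. The function $YX$ is the boundary velocity, which equals the observation up to the factor $-\sqrt2$.

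\begin{lem}\label{lem:A}
$A$ is a well-defined operator and generates a contraction semigroup on $H$. We have $\|A^{-1}\|\le C$, $A^*=JAJ$ and
\begin{equation}\label{eq:diss}
\Re\ip X{AX}_H=-\|YX\|_U^2\qquad(X\in D(A)).
\end{equation}
\end{lem}

\begin{proof}
If $(w,v)=0$, then $\psi=p$ in \eqref{eq:A} gives $\gamma p=0$. Hence $p=0$ and $z=0$, so $A$ is well-defined. For given $(p,z)\in H$, equation \eqref{eq:A} determines $w$ by the Riesz representation theorem, and \eqref{eq:friedrichs} gives $\|A^{-1}\|\le C$. The choice $\psi=p$ also proves \eqref{eq:diss}, so the Lumer--Phillips theorem applies. If $A(w',v')=(p',z')$, then
\[
\ip{J(w',v')}{A(w,v)}_H=\ip{w'}p_V+\ip{p'}w_V+\ip{\gamma p'}{\gamma p}_U .
\]
So $JA$ is symmetric and onto, hence selfadjoint.
\end{proof}

\begin{lem}\label{lem:hautus}
Let $k\in\R$, $X\in D(A)$ and $F=(F_1,F_2)\coloneqq(\ii k-A)X$. Then
\[
\|X\|_H^2\le C\|F\|_H^2+C(1+|k|)^\theta\big(\|YX\|_U^2+\|\gamma F_1\|_U^2\big).
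\]
\end{lem}

\begin{proof}
Since $\|A^{-1}\|\le C$, there is $k_0\ge c$ such that $\|X\|_H\le C\|F\|_H$ for $|k|\le k_0$. Let $|k|\ge k_0$, $X=(w,v)$ and $AX=(p,z)$. Then $\ii kw=p+F_1$ and $z=\ii kv-F_2$. Multiplying \eqref{eq:A} by $\ii k$ we get
\[
a(\psi,p)-k^2\ip\psi v=\ip\psi{\ii kF_2}-\ip{G\psi}{MGF_1}-\ip{\gamma\psi}{(\kappa+\ii k)\gamma p+\kappa\gamma F_1}_U .
\]
Theorem \ref{thm:cauchy} applies to $p$ and gives
\[
a(p,p)+k^2\|v\|^2\le Ck^2\|F\|_H^2+Ck^2\tau(|k|)\big(\|\gamma p\|_U^2+\|\gamma F_1\|_U^2\big).
\]
Now use $|k|\,\|w\|_V\le\|p\|_V+\|F_1\|_V$ and $\tau(|k|)\le C(1+|k|)^\theta$.
\end{proof}

\begin{thm}\label{thm:decay}
Let $\Omega$ be a body, $\kappa>0$, and let $\theta$ be given by \eqref{eq:theta}. Then $A$ has no spectrum on $\ii\R$, and
\[
\|(\ii k-A)^{-1}\|\le C(1+|k|)^\theta,\qquad\|\mathrm e^{tA}X_0\|_H^2\le C(1+t)^{-2/\theta}\|AX_0\|_H^2
\]
for all $k\in\R$, $t\ge0$ and $X_0\in D(A)$. The constant depends only on $n$, $M$, $\kappa$ and upper bounds for $R$ and $S$.
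\end{thm}

\begin{proof}
In Lemma \ref{lem:hautus} we have $\|YX\|_U^2\le\|X\|_H\|F\|_H$ by \eqref{eq:diss}, and $\|\gamma F_1\|_U\le C\|F\|_H$. Hence $\|X\|_H\le C(1+|k|)^\theta\|F\|_H$. A spectral point on $\ii\R$ would be an approximate eigenvalue, so there is none, and the resolvent bound holds. Theorem \ref{thm:BT}(a) gives the decay. It applies equally to the orthogonal sum of the generators of any sequence of bodies with common bounds for $R$ and $S$. Thus the constant is uniform.
\end{proof}

Next we consider non-zero controls. They enter \eqref{eq:A} as a right-hand side $\sqrt2\ip{\gamma\psi}{u(t)}_U$. Let $D(A^\infty)\coloneqq\bigcap_lD(A^l)$. For a smooth solution $X$, differentiation of $\ip{J\mathrm e^{(T-t)A}Z}{X(t)}_H$ gives
\begin{equation}\label{eq:transp}
\ip{JZ}{X(T)-\mathrm e^{TA}X(0)}_H=-\sqrt2\int_0^T\ip{Y\mathrm e^{(T-t)A}Z}{u(t)}_U\dd t\qquad(Z\in D(A^\infty)).
\end{equation}
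As usual, for $u$ in the dual space $H^s(0,T;U)^*$ we take \eqref{eq:transp} as the definition of $X(T)$.

\begin{thm}\label{thm:control}
Let $\Omega$ be a body, $\kappa>0$ and $s=\theta/2$. There is $T_0$, depending on the same quantities as the constant in Theorem \ref{thm:decay}, such that for $T\ge T_0$
\begin{equation}\label{eq:obs}
\|X_0\|_H\le C_T\,\|t\mapsto Y\mathrm e^{tA}X_0\|_{H^s(0,T;U)}\qquad(X_0\in D(A^\infty)).
\end{equation}
Consequently, every state in $H$ can be steered to every other state in $H$ in time $T$ by a control in $H^s(0,T;U)^*$.
\end{thm}

\begin{proof}
We use the time cut-off argument of \cite{BZ,Mi}. Let $X(t)=(w(t),v(t))\coloneqq\mathrm e^{tA}X_0$ and $y\coloneqq YX$. Fix a real $\phi_0\in C_c^\infty(0,1)\setminus\{0\}$ and put $\phi(t)\coloneqq\phi_0(t/T)$ for $T\ge1$. Then $(\partial_t-A)(\phi X)=\phi'X$. We apply Lemma \ref{lem:hautus} to the Fourier transform of $\phi X$ and integrate over $k$:
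\[
\int\phi^2\|X\|_H^2\dd t\le C\int\phi'^2\|X\|_H^2\dd t+C\|\phi y\|_{H^s(\R;U)}^2+C\|\phi'\gamma w\|_{H^s(\R;U)}^2 .
\]
By \eqref{eq:diss} the left-hand side is at least $cT(\|X_0\|_H^2-2\|y\|_{L_2(0,T;U)}^2)$. We have $\gamma w(t)=\gamma w(0)+\int_0^ty$ and $\|\phi'\|_{H^s(\R)}^2\le C/T$. So the right-hand side is at most $CT^{-1}\|X_0\|_H^2+C_T\|y\|_{H^s(0,T;U)}^2$. For large $T$ this proves \eqref{eq:obs}.

For prescribed $X(0),X(T)\in H$, the left-hand side of \eqref{eq:transp} is, by \eqref{eq:obs}, a bounded functional of $Y\mathrm e^{(T-\cdot)A}Z\in H^s(0,T;U)$. The Hahn--Banach theorem provides $u$.
\end{proof}

\section{Optimality: A Control Problem in Perforated Balls}\label{sec:sharp}

We first construct waves in $\R^n$ that are confined by an absorbing measure. Then we replace the measure by holes. Constants again depend only on $n$ and $M$. We write
\[
\mathfrak q_k(w,\psi)\coloneqq\int_{\R^n}\big(\overline{Gw}\cdot MG\psi-k^2\,\overline w\cdot\psi\big).
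\]

\begin{defn}
A \emph{trap} of frequency $k$ and lifetime $\rho$ consists of a Lipschitz function $w\colon\R^n\to\C^m$ and a finite positive measure $b$, both compactly supported, such that $k\|w\|\ge1$, $k^2\int|w|^2\dd b\le1/\rho$ and
\begin{equation}\label{eq:trap}
|\mathfrak q_k(w,\psi)|\le\rho^{-1}\big(\|\psi\|+k^{-1}\|\nabla\psi\|\big)+\rho^{-1/2}\|\psi\|_{L_2(b)}\qquad(\psi\in C_c^\infty(\R^n)^m).
\end{equation}
By $[b]\in[0,\infty]$ we denote the best constant in $\int|\psi|\dd b\le[b]\,\|\nabla\psi\|_{L_1}$ for $\psi\in C_c^\infty(\R^n)$.
\end{defn}

\begin{rem}\label{rem:scale}
Let $(w,b)$ be such a trap and $0<r\le1$. Then $(w,rb)$ is a trap of frequency $k$ and lifetime $r\rho$. Furthermore, let $b_r$ be $r^{n-1}$ times the image of $b$ under $x\mapsto rx$. Then $(r^{1-n/2}w(\cdot/r),b_r)$ is a trap of frequency $k/r$ and lifetime $r\rho$, and $[b_r]=[b]$.
\end{rem}

\begin{lem}\label{lem:traps}
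For every open ball $Q$ there is $c_Q>0$ such that each of the following exists for arbitrarily large $k$:

\emph{(a)} a trap of frequency $k$ and lifetime $c_Qk^{n-2}$, supported in $Q$, with $b(Q)\le1$;

\emph{(b)} a trap of frequency $k$ and lifetime $c_Qk^{1/2}$, supported in $Q$, with $b(Q)\le1$ and $[b]\le1$.
\end{lem}

\begin{proof}
(a) Choose a ball $B_0$ on which $L$ has the Dirichlet eigenvalue $1$. Let $w_0$ be a normalized eigenfunction, which is smooth on $\overline{B_0}$. Put $w\coloneqq k^{n/2-1}\widetilde{w_0}(k\,\cdot)$, and let $b$ be the surface measure of $\partial(k^{-1}B_0)$, normalized to mass $1$. Then $k\|w\|=1$ and $w=0$ on the support of $b$. The traction of $w$ is $O(k^{n/2})$ on a sphere of area $O(k^{1-n})$. Hence $|\mathfrak q_k(w,\psi)|\le Ck^{1-n/2}\|\psi\|_{L_2(b)}$. For large $k$ a translate of this trap lies in $Q$.

(b) Let $d>0$ be small with $1/d\in\mathbb N$. Write $x=(x_1,x')$ and put
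\[
Z\coloneqq(0,1)\times(0,d)^{n-1},\quad\omega\coloneqq\frac\pi{d^2},\quad\phi(x')\coloneqq\prod_{j=2}^n\sin\frac{\pi x_j}d,\quad k^2\coloneqq c_1^2\Big(\omega^2+\frac{(n-1)\pi^2}{d^2}\Big).
\]
So $k$ is comparable to $d^{-2}$. In the acoustic case let $W_1\coloneqq\sin(\omega x_1)\phi$ and $W_2\coloneqq0$. In the elastic case let
\[
W_1\coloneqq\sin(\omega x_1)\phi\,e_1,\qquad W_2\coloneqq-\omega^{-1}\cos(\omega x_1)\,(0,\nabla\phi),
\]
so that $W_1+W_2$ is a gradient. In both cases $W\coloneqq W_1+W_2$ solves $LW=k^2W$, and $|\nabla^jW_2|\le Cd^{1-2j}$ for $j\le2$. The sections $\Sigma_j\coloneqq Z\cap\{x_1=jd^2\}$ divide $Z$ into cells. The function $W_1$ vanishes on the boundary of each cell.

Fix a real $\chi\in C_c^\infty(0,1)\setminus\{0\}$, and let $\chi_d\coloneqq\chi(jd^2)$ on $[jd^2,(j+1)d^2)$. Let $\Sigma$ be the lateral boundary of $Z$, and let $Z'$ consist of the points of $Z$ within distance $d^2$ of $\Sigma$. Choose $\eta\in C_c^\infty((0,d)^{n-1})$ with $\eta(x')=1$ on $Z\setminus Z'$ and $|\nabla^j\eta|\le Cd^{-2j}$ for $j\le2$. We define
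\[
w_0\coloneqq1_Z\big(\chi_d(x_1)W_1+\chi(x_1)\eta(x')W_2\big),\qquad b\coloneqq\Hm|_\Sigma+d^{-2}\,\mathrm dx|_{Z'}+d\sum_j\Hm|_{\Sigma_j}.
\]
Then $w_0$ is Lipschitz, $\|w_0\|^2\ge c|Z|$ and $b(\R^n)\le Cd^{n-2}=C|Z|/d$. On the support of $b$ we have $|w_0|\le Cd$. Thus
\begin{equation}\label{eq:t1}
k^2\int|w_0|^2\dd b\le Cd\,k^2|Z| .
\end{equation}

On each cell we split $w_0$ into the smooth functions
\[
w_1\coloneqq\chi_dW+\chi(\eta-1)W_2,\qquad w_2\coloneqq(\chi-\chi_d)W_2 .
\]
We have $|\nabla w_2|+k|w_2|\le Cd$. In the contribution of $w_1$ to $\mathfrak q_k(w_0,\psi)$ we integrate by parts on each cell. Three kinds of terms arise. First, $(L-k^2)w_1$ vanishes outside $Z'$ and is $O(d^{-3})$. Second, the traction of $w_1$ on $\Sigma$ is $O(d^{-1})$, because $\partial_1W_1=0$ there. Third, the traction jumps across $\Sigma_j$ by $O(1)$, because $\chi_d$ jumps by $O(d^2)$ and $|\nabla W|\le Cd^{-2}$. Near $x_1=0$ and $x_1=1$ the function $w_1$ vanishes. So the contribution of $w_1$ is at most $Cd^{-1}\int|\psi|\dd b$. By the Cauchy--Schwarz inequality,
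\begin{equation}\label{eq:t2}
|\mathfrak q_k(w_0,\psi)|\le Ck|Z|^{1/2}\Big(d\big(\|\psi\|+k^{-1}\|\nabla\psi\|\big)+d^{1/2}\|\psi\|_{L_2(b)}\Big).
\end{equation}
By \eqref{eq:t1} and \eqref{eq:t2}, $w_0/(k\|w_0\|)$ and $b$ form a trap of lifetime $c/d$, which is comparable to $k^{1/2}$.

The integral of $|\psi|$ over a hyperplane is at most $\|\nabla\psi\|_{L_1}$. This bounds the first two parts of $b$, and it also gives
\[
d\sum_j\int_{\Sigma_j}|\psi|\le d^{-1}\int_Z|\psi|+d\int_Z|\partial_1\psi|\le2\|\nabla\psi\|_{L_1}.
\]
Hence $[b]\le C$. Remark \ref{rem:scale} and a translation complete the proof.
\end{proof}

\begin{defn}
Let $B$ be the open unit ball. A \emph{perforated ball} is a set $\Omega=B\setminus\bigcup_i\overline{B(x_i,r_i)}$, where the doubled balls $B(x_i,2r_i)\subseteq B$ are pairwise disjoint and locally finite in $B$, and $\sum r_i^{n-1}<\infty$.
\end{defn}

A perforated ball is a connected body.

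\begin{lem}\label{lem:ext}
Let $\Omega$ be a perforated ball. Every $\psi\in L_2(\Omega)^m$ with $G\psi\in L_2(\Omega)$ has an extension $E\psi\in H^1(\R^n)^m$ with
\[
\|\nabla E\psi\|+k\|E\psi\|\le C\|\psi\|_k\qquad(k\ge1).
\]
For $\psi\in V$ the trace of $E\psi$ on the boundary of each hole is $\gamma\psi$. There is also a bounded extension operator $W^{1,1}(\Omega)\to W^{1,1}(\R^n)$.
\end{lem}

\begin{proof}
Let $E_0$ be an extension operator from the annulus $\{1<|x|<2\}$ to $B(0,2)$ that is bounded in $L_1$, $L_2$, $W^{1,1}$ and $H^1$. Let $\pi$ be the $L_2$-projection, on the annulus, onto the constants or the rigid motions, respectively. By Poincar\'e's or Korn's inequality, the extension $\psi\mapsto\pi\psi+E_0(\psi-\pi\psi)$ increases each of $\|\psi\|$ and $\|G\psi\|$ by at most a constant factor. For $G=\grad$ the same holds in $L_1$. These bounds are invariant under dilations. We fill every hole in this way, apply Korn's inequality in $B$, and extend from $B$ to $\R^n$. The statement on traces holds on $\mathcal D$, and hence on $V$.
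\end{proof}

\begin{lem}\label{lem:holes}
Let $(w,b)$ be a trap of frequency $k\ge1$ and lifetime $\rho$, supported in an open ball $Q\subseteq B$. There is a finite family of closed balls, with pairwise disjoint doubles in $Q$, whose surface measure $\sigma_Q$ satisfies $\sigma_Q(Q)=b(Q)$ and
\begin{equation}\label{eq:L1}
\int|\psi|\dd\sigma_Q\le[b]\,\|\nabla\psi\|_{L_1(\R^n)}+C\|\nabla\psi\|_{L_1(Q)}\qquad(\psi\in W^{1,1}(\R^n)),
\end{equation}
and which has the following property. If these balls are exactly the holes meeting $Q$ of a perforated ball $\Omega$, then $\rho_\Omega(k)\ge c\rho$ for every $\kappa\in[0,k]$.
\end{lem}

\begin{proof}
Let $\phi$ be a non-negative mollifier with sufficiently small support. By Jensen's inequality and the continuity of $w$, the pair $(2w*\phi,b*\phi)$ is a trap in $Q$ of lifetime $\rho/8$. The mass of the measure is unchanged, and $[b*\phi]\le[b]$. So we may assume that $w$ is smooth and that $b$ has a smooth density. Then \eqref{eq:trap} holds for all $\psi\in H^1(\R^n)^m$.

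Divide $\R^n$ into cubes of small side length $\eps$, with $\eps\|b\|_\infty\le1$. In each cube $I$ with $b(I)>0$ we take the ball around the centre $x_I$ with surface area $b(I)$. Its radius $r$ is $O(\eps^{n/(n-1)})$. So $r<\eps/4$ and $I\subseteq Q$ if $\eps$ is small. Let $\psi_I$ be the mean of $\psi$ over $I$. We integrate along rays from the sphere to the shell $\eps/4<|x-x_I|<\eps/2$ and use Poincar\'e's inequality on $I$. This gives
\begin{equation}\label{eq:cell}
\int_I|\psi-\psi_I|\dd\sigma_Q\le Cb(I)\int_I|\nabla\psi(x)|\max(r,|x-x_I|)^{1-n}\dd x .
\end{equation}
Since $b(I)=Cr^{n-1}$, the right-hand side is at most $C\|\nabla\psi\|_{L_1(I)}$. Poincar\'e's inequality also gives $b(I)|\psi_I|\le\int_I|\psi|\dd b+C\|\nabla\psi\|_{L_1(I)}$. Summation over the cubes proves \eqref{eq:L1}.

As $\int_I\max(r,|x-x_I|)^{2-2n}\dd x\le Cr^{1-n}\eps$, the right-hand side of \eqref{eq:cell} is also at most $C(\eps b(I))^{1/2}\|\nabla\psi\|_{L_2(I)}$. Hence $b(I)|\psi_I|^2\le2\int_I|\psi|^2\dd\sigma_Q+C\eps\|\nabla\psi\|_{L_2(I)}^2$. Using Poincar\'e's inequality once more and summing, we find
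\begin{equation}\label{eq:L2}
\int|\psi|^2\dd b\le4\int|\psi|^2\dd\sigma_Q+C\eps\|\nabla\psi\|^2\qquad(\psi\in H^1(\R^n)^m).
\end{equation}

Let $O$ be the union of the chosen balls. As $\eps\to0$, we have $|O|\to0$ and $\sigma_Q\to b$ weakly. We fix $\eps$ so small that
\begin{equation}\label{eq:small}
\eps k^2\le\frac1\rho,\qquad k^2\int|w|^2\dd\sigma_Q\le\frac2\rho,\qquad\|\nabla w\|_{L_2(O)}+k\|w\|_{L_2(O)}\le\min\Big(\frac12,\frac1{k\rho}\Big).
\end{equation}
Let $\Omega$ be as in the statement and $\rho'\coloneqq\rho_\Omega(k)$. Let $\psi\in V$ solve the impedance problem with $u=0$ and $f=w|_\Omega/\|w\|_{L_2(\Omega)}$. Then $\|\psi\|_k\le\rho'$, and $k^2\|\gamma\psi\|_U^2\le2\rho'$ by \eqref{eq:imag}. Testing with $w$ yields
\[
\frac1{2k}\le\|w\|_{L_2(\Omega)}=\mathfrak q_k(w,E\psi)-\int_O\big(\overline{Gw}\cdot MGE\psi-k^2\overline w\cdot E\psi\big)+(\kappa+\ii k)\ip{\gamma w}{\gamma\psi}_U .
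\]
By \eqref{eq:trap}, \eqref{eq:L2}, \eqref{eq:small} and Lemma \ref{lem:ext}, each of the three terms has modulus at most $Ck^{-1}(\rho'/\rho+(\rho'/\rho)^{1/2})$. Thus $\rho'\ge c\rho$.
\end{proof}

\begin{rem}
In Lemma \ref{lem:traps}(a) the measure may be multiplied by any $S'>0$, which gives the lifetime $cS'k^{n-2}$. So for all large $k$ there are smooth domains in $B$ with $S=\Hm(\partial B)+S'$ and $\rho_\Omega(k)\ge cS'k^{n-2}$. For $n\ge3$ the linear dependence on $S$ in Corollary \ref{cor:imp} is therefore optimal as well.
\end{rem}

The following is a weak form of the assumption on the normal in \cite[Section 5]{PTW}.

\begin{defn}
A body has a \emph{bounded normal field} if there is $N\in L_\infty(\Omega;\R)^n$ with $\dive N\in L_\infty(\Omega)$ and
\begin{equation}\label{eq:N}
\int_\Omega(\psi\dive N+N\cdot\nabla\psi)=\int_\Gamma\psi\dd\sigma\qquad(\psi\in C_c^\infty(\R^n)).
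\end{equation}
\end{defn}

\begin{thm}\label{thm:sharp}
Let $\alpha\colon(0,\infty)\to(0,\infty)$ tend to $0$ at infinity.

\emph{(a)} There is a perforated ball $\Omega$, with smooth boundary except at one point, such that
\[
\limsup_{k\to\infty}\frac{\rho_\Omega(k)}{\alpha(k)k^\theta}=\infty\quad\text{for all }\kappa\ge0,\qquad\limsup_{t\to\infty}\frac{\|\mathrm e^{tA}A^{-1}\|}{\alpha(t)t^{-1/\theta}}=\infty\quad\text{for all }\kappa>0 .
\]
Moreover, for $\kappa>0$, $0\le s<\theta/2$ and any $T>0$, both \eqref{eq:obs} and exact controllability by controls in $H^s(0,T;U)^*$ fail.

\emph{(b)} There is such a perforated ball with a bounded normal field for which the assertions of \emph{(a)} hold with $\theta$ replaced by $\frac12$.
\end{thm}

\begin{proof}
We prove both parts together, reading $\theta=\frac12$ in (b). We may assume $\alpha(t)\ge1/\log(2+t)$. Choose open balls $Q_j$ with disjoint closures in $B$ which shrink to a point of $\partial B$. In $Q_j$ take a trap of frequency $k_j$ from Lemma \ref{lem:traps}, using part (b) of that lemma if $\theta=\frac12$ and part (a) otherwise. Multiply its measure by $2^{-j}$, and remove from $B$ the holes given by Lemma \ref{lem:holes}. The result is a perforated ball $\Omega$ with
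\[
\rho_\Omega(k_j)\ge t_j\coloneqq\eta_jk_j^\theta\qquad\text{whenever }k_j\ge\kappa ,
\]
where $\eta_j>0$ does not depend on the frequencies. We choose $k_j$ so large that $k_j,t_j\ge j$, $\alpha(k_j)\le\eta_j/j$ and $\alpha(t_j/4)\le\eta_j^{1/\theta}/j$. This gives the first assertion.

Let $\kappa>0$. If $w$ solves \eqref{eq:imp} with $u=0$, then $(\ii k-A)(w,\ii kw)=(0,f)$. So for large $j$ there is a unit vector $X\in D(A)$ with $\|(\ii k_j-A)X\|_H\le2/t_j$. Then $\|AX\|_H\le3k_j$ and $\|\mathrm e^{tA}X\|_H\ge1-2t/t_j$. At $t=t_j/4$ we obtain
\[
\|\mathrm e^{tA}A^{-1}\|\ge\frac1{6k_j}=\frac16\Big(\frac{\eta_j}{4t}\Big)^{1/\theta},
\]
which gives the second assertion.

By \eqref{eq:transp} and the uniform boundedness principle, exact controllability implies \eqref{eq:obs}. Suppose that \eqref{eq:obs} holds for some $T$ and some $s<\theta/2$, without loss of generality with $s>0$. In this paragraph constants may depend on all data except $X_0$, $i$ and $t$. Let $l>s$ be an integer, and let $X_0\in D(A^\infty)$ with $\|A^lX_0\|_H\le1$. Applying \eqref{eq:diss} to the time derivatives of $\mathrm e^{tA}X_0$ gives $\|Y\mathrm e^{\cdot A}X_0\|_{H^l(0,\infty;U)}\le C$. By \eqref{eq:obs}, \eqref{eq:diss} and interpolation, the energies $E_i\coloneqq\|\mathrm e^{iTA}X_0\|_H^2$, $i\in\mathbb N$, satisfy
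\[
E_i\le C(E_i-E_{i+1})^{1-s/l},\qquad\text{whence}\qquad E_i\le Ci^{-(l-s)/s}.
\]
Thus $\|\mathrm e^{tA}A^{-l}\|=O(t^{-(l-s)/(2s)})$. The moment inequality $\|A^{-1}X\|_H\le C\|A^{-l}X\|_H^{1/l}\|X\|_H^{1-1/l}$ now gives $\|\mathrm e^{tA}A^{-1}\|=O(t^{1/(2l)-1/(2s)})$. For large $l$ this contradicts the second assertion.

It remains to find $N$ in case (b). The $j$-th measure satisfies $[b]\le2^{-j}$, and the $Q_j$ are disjoint. So \eqref{eq:L1}, Lemma \ref{lem:ext} and the trace theorem on $\partial B$ give $\int_\Gamma|\psi|\dd\sigma\le C\|\psi\|_{W^{1,1}(\Omega)}$. By the Hahn--Banach theorem there are real $N_0,N\in L_\infty$ with
\[
\int_\Gamma\psi\dd\sigma=\int_\Omega(N_0\psi+N\cdot\nabla\psi)\qquad(\psi\in W^{1,1}(\Omega)).
\]
Test functions in $C_c^\infty(\Omega)$ show that $N_0=\dive N$.
\end{proof}

\begin{rem}
The domain in (b) satisfies all the assumptions on $\Omega$ made in \cite[Section 5]{PTW}. Lemma \ref{lem:ext} gives Korn's inequality and the compact embedding into $L_2$, and hence the closedness of the range of $\Grad$. The quadratic form defining the control space in \cite{PTW} equals $\int_\Gamma|f|^2\dd\sigma$, by the last identity with $\psi=|f|^2$. It vanishes only for $f\in H_0^1(\Omega)^n$, since $\Gamma$ is smooth outside a point and points have capacity zero. So the positivity condition holds too.
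\end{rem}

\section{Bodies with a Bounded Normal Field}\label{sec:better}

If $\Omega$ has a bounded normal field, then cut-off functions in \eqref{eq:N} show that for some $K\ge1$
\begin{equation}\label{eq:frost}
\sigma(B(x,r))\le Kr^{n-1}\qquad(x\in\R^n,\ r>0).
\end{equation}
For $n\ge3$ this improves the exponent. The loss becomes at most logarithmic if tiny isolated holes are excluded by the condition
\begin{equation}\label{eq:thick}
|B(x,r)\setminus\Omega|\ge r^n/K\qquad(x\in\Gamma,\ 0<r\le1).
\end{equation}
Both conditions hold, for example, for the image of a ball under a bi-Lipschitz map of $\R^n$. In this section constants may also depend on $K$ and on the chosen exponents.

We use the following estimate, due to Du, Guth, Ou, Wang, Wilson and Zhang \cite{DG} for $n=3$ and to Du and Zhang \cite{DZ} in general. For this formulation see \cite[Section 1]{Du}.

\begin{thm}[\cite{DG,DZ}]\label{thm:DZ}
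Let $n\ge3$ and $0<\beta<(n-1)^2/n$. If $b$ is a positive measure on the unit ball with $b(B(x,r))\le K'r^{n-1}$ for all $x$ and $r$, then
\[
\int_{|e|=1}|\widehat b(te)|^2\dd e\le C_\beta K'\,b(\R^n)\,t^{-\beta}\qquad(t>1).
\]
\end{thm}

For $0<t\le1$ the same bound is trivial, since $b(\R^n)\le K'$. We also need an inequality of Markov type.

\begin{lem}\label{lem:markov}
Assume \eqref{eq:frost} and \eqref{eq:thick}. Let $v\in L_2(\R^n)$ have its Fourier transform supported in a fixed ball, on which the constants may depend. If $0<d_0\le d_1$, $\|v\|_{L_2(\R^n\setminus\Omega)}\le d_0$ and $\|v\|\le d_1$, then
\[
\|\nabla^jv\|_{L_2(\sigma)}\le Cd_0\log^C(2+d_1/d_0)\qquad(j\le2).
\]
\end{lem}

\begin{proof}
The function $v$ is entire. Let $x\in\Gamma$ and $0<r\le1$, and let $B_\C(x,r)$ denote the ball in $\C^n$. By the Remez inequality of \cite{BG}, the supremum of a real polynomial of degree $i$ over a real ball is at most $(4n/t)^i$ times its supremum over any subset of relative measure $t$. Together with \eqref{eq:thick}, Chebyshev's inequality and the Bernstein--Walsh inequality this gives
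\[
\sup_{B_\C(x,r)}|p|\le C_1^i\,r^{-n/2}\|p\|_{L_2(B(x,r)\setminus\Omega)}
\]
for polynomials $p$ of degree less than $i$, with $C_1=C_1(n,K)\ge2$. Put
\[
r_l\coloneqq C_1^{-2l},\qquad m_l(x)\coloneqq\sup_{B_\C(x,r_l)}|v|,\qquad d(x)\coloneqq\|v\|_{L_2(B(x,1)\setminus\Omega)} .
\]
On $B_\C(x,r_{l+1})$, the function $v$ differs from its Taylor polynomial of degree less than $i$ by at most $2C_1^{-2i}m_l(x)$. Hence $m_{l+1}\le C(C_1^ir_l^{-n/2}d+C_1^{-i}m_l)$ for all $i\ge0$. Since also $m_{l+1}\le m_l$, optimizing in $i$ gives $m_{l+1}^2\le Cr_l^{-n/2}d\,m_l$.

By \eqref{eq:frost} and Fubini's theorem, $\|d\|_{L_2(\sigma)}\le Cd_0$. As $v$ is reproduced by convolution with a fixed band-limited Schwartz function, we have $m_0(x)^2\le C\int|v(x')|^2(1+|x-x'|)^{-n-1}\dd x'$, and so $\|m_0\|_{L_2(\sigma)}\le Cd_1$. The Cauchy--Schwarz inequality and induction now give
\[
\|m_l\|_{L_2(\sigma)}\le Cr_l^{-n/2}d_0\,(d_1/d_0)^{2^{-l}} .
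\]
Choose $l$ with $2^l$ comparable to $\log(2+d_1/d_0)$, and use Cauchy's estimate $|\nabla^jv|\le Cr_l^{-j}m_l$.
\end{proof}

\begin{thm}\label{thm:better}
Let $\kappa>0$, and let $\Omega$ be a body satisfying \eqref{eq:frost}. The following assertions hold with constants depending also on $\Omega$, $\kappa$ and $\theta'$.

\emph{(a)} If $n\ge3$, then in Theorems \ref{thm:decay} and \ref{thm:control} one can replace $\theta$ by any $\theta'>(n-1)/n$.

\emph{(b)} If $n\ge2$ and \eqref{eq:thick} holds as well, one can replace $\theta$ by any $\theta'>0$. Moreover,
\[
\|(\ii k-A)^{-1}\|\le C\log^C(2+|k|),\qquad\|\mathrm e^{tA}A^{-1}\|\le C\exp(-ct^c).
\]
\end{thm}

\begin{proof}
Section \ref{sec:control} uses the value of $\theta$ only through the bound for $\tau$ in \eqref{eq:cauchy}. In view of Theorem \ref{thm:BT} it therefore suffices to prove \eqref{eq:cauchy} for $k\ge1$ with $\tau(k)$ replaced by $Ck^{\theta'}$ in (a) and by $C\log^C(2+k)$ in (b). Conditions \eqref{eq:frost} and \eqref{eq:thick} persist under dilation by $k\ge1$. So we may use the normalization $k=1$ and the notation of the proof of Theorem \ref{thm:cauchy}, with $0\in\Omega$. We have to show, with constants independent of $\ell$, that
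\begin{equation}\label{eq:goal}
\|w\|^2\le C\ell^2\varphi^2+C\ell^{1+\theta'}\delta^2\qquad\text{and}\qquad\|w\|^2\le C\ell^2\varphi^2+C\ell\log^C(2+\ell)\,\delta^2,
\end{equation}
respectively. By \eqref{eq:frost}, Schur's test applies to the kernel of $(1-\Delta)^{-1}$ on $L_2(\sigma)$. It gives $\|q_l\sigma\|_{H^{-1}}\le C\delta$, and hence $\|q\|_{H^{-2}}\le C\delta$.

(a) Choose $\beta$ as in Theorem \ref{thm:DZ} with $\beta'\coloneqq n-1-\beta<\theta'$, and let $r$ range over a compact subset of $(0,\infty)$. For a Borel set $\Sigma\subseteq\Gamma$ we apply Theorem \ref{thm:DZ} to the image of $1_\Sigma\sigma$ under $x\mapsto x/\ell$. Together with the trivial bound this gives
\[
\|\widehat{1_\Sigma\sigma}\|_{L_2(|\xi|=r)}\le C\min\big(\ell^{\beta'/2}\sigma(\Sigma)^{1/2},\ \sigma(\Sigma)\big).
\]
Let $\phi\ge0$ with $\|\phi\|_{L_2(\sigma)}=1$. Then $\sigma(\{\phi>t\})\le\min(K\ell^{n-1},t^{-2})$. We integrate over these level sets, using the first bound for $t\le1$ and the second for $t>1$. This yields $\|\widehat{\phi\sigma}\|_{L_2(|\xi|=r)}\le C\ell^{\beta'/2}\log(2+\ell)$. Therefore $\int_{|\xi|=r}|\widehat q|^2\le C\ell^{\theta'}\delta^2$. We integrate in $r$ as in Lemma \ref{lem:free}(a), using the $H^{-2}$-bound near $\xi=0$, and obtain $\|v_+\|^2\le C\ell^{1+\theta'}\delta^2$. Now \eqref{eq:close} gives the first estimate in \eqref{eq:goal}.

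(b) Put $\delta_1\coloneqq\varphi+\delta$. Theorem \ref{thm:cauchy} and $S\le K\ell^{n-1}$ give $\|w\|\le C\ell^n\delta_1$, so we may assume $\delta_1>0$. For $|\xi|\ge\Lambda$ we have $L(\xi)-1\ge c(1+|\xi|^2)$. Hence \eqref{eq:whole} implies
\begin{equation}\label{eq:ell}
\|\widehat{\widetilde w}\|_{L_2(|\xi|\ge\Lambda)}\le C\|F+q\|_{H^{-2}}\le C\delta_1 .
\end{equation}
As $\widetilde w=0$ outside $\Omega$, the function $v\coloneqq P^2\widetilde w$ satisfies $\|v\|_{L_2(\R^n\setminus\Omega)}\le C\delta_1$. By Lemma \ref{lem:markov},
\begin{equation}\label{eq:vtrace}
\|\nabla^jv\|_{L_2(\sigma)}\le C\delta_1\log^C(2+\ell)\qquad(j\le2).
\end{equation}
Let $\Theta\coloneqq x\cdot\nabla+\frac n2-1$. Since $L$ is homogeneous of degree two, Rellich's identity $\|\psi\|^2=\Re\ip{\Theta\psi}{(L-1)\psi}$ holds for Schwartz functions $\psi$. We take $\psi=P\widetilde w$. We have $P\Theta P=\Theta P^2+P'$, where $P'$ has the symbol $\chi\,\xi\cdot\nabla\chi$, which is compactly supported and vanishes on $B(0,\Lambda)$. Thus
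\[
\|P\widetilde w\|^2=\Re\ip{\Theta v}F+\Re\ip{\Theta v}q+\Re\ip{P'\widetilde w}{F+q}.
\]
On the supports of $F$ and $q$ we have $|x|\le\ell$. With \eqref{eq:ell} and \eqref{eq:vtrace} we conclude that
\[
\|w\|^2\le C\ell\varphi\|w\|+C\ell\,\delta\,\delta_1\log^C(2+\ell)+C\delta_1^2 .
\]
Young's inequality gives the second estimate in \eqref{eq:goal}.
\end{proof}

\begin{rem}
For bodies with a bounded normal field, Theorems \ref{thm:decay}, \ref{thm:sharp} and \ref{thm:better} show that the optimal exponent is $\frac12$ if $n=2$ and lies in $[\frac12,\frac{n-1}n]$ if $n\ge3$. We have not determined it in the latter case. Nor do we know whether the logarithm is necessary under \eqref{eq:frost} and \eqref{eq:thick}.
\end{rem}

\end{document}
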